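# Curved Classes on Which GSK Converges Linearly but MDM or SMO Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** López and Dorronsoro proved by a common argument that the GSK, MDM and SMO algorithms converge on finite linearly separable samples, where GSK is regarded as the slowest of the three. We show that this ranking can be reversed when the classes are convex bodies. GSK converges linearly in all our examples. For a point and a disc at a distance slightly below the disc's diameter, the error of MDM is $\exp(-\Theta(\sqrt t))$, for almost every such distance and almost every start on the circle. For SMO, started at zero and with ties broken alike in both classes, we prove two results. On almost every pair of disjoint translates of an ellipsoid in $\mathbb R^d$, $d\ge2$, and for almost every first pair of patterns, its path has infinite length. On two ellipsoids of an infinite dimensional Hilbert space, and for an explicit open set of first pairs, its distance to the optimum is $O(t^{-1/2})$ but not $o(t^{-1/2})$.

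## 1 Introduction

Let $K_+$ and $K_-$ be two linearly separable classes of patterns $X_i$, with labels $y_i=\pm1$. To finitely many coefficients $\alpha_i\ge0$ we associate the vector $W=\sum_i\alpha_iy_iX_i=W_+-W_-$. The Nearest Point Problem (NPP) and the dual of the hard margin SVM minimize, respectively,

$$\mathcal D(\alpha)=\tfrac12\|W\|^2\qquad\text{and}\qquad\tilde{\mathcal D}(\alpha)=\tfrac12\|W\|^2-\textstyle\sum_i\alpha_i .$$

In NPP the coefficients of each class add up to 1, while the SVM requires $\sum_i\alpha_iy_i=0$. The methods of Gilbert [1] and of Mitchell, Dem'yanov and Malozemov [2] lead to the GSK [3] and MDM [4] algorithms for NPP. The SVM is solved by SMO with maximal violating pairs [5]. López and Dorronsoro [6] simplified Gilbert's proof and showed that $W^t\to W^*$ for all three on finite samples.

The known rates on finite samples favour MDM and SMO. The objective error of Gilbert's method can be as large as $1/t$, up to logarithmic factors [7,8]. MDM converges linearly [9,10], and so does SMO when its objective is strictly convex [11]. However, these linear rates depend on the fine geometry of the sample, whereas Gilbert's proof covers any compact convex set. We ask whether the theorems of [6] can be strengthened to linear convergence in that generality, at least for well separated, smooth, strongly convex classes. For GSK they can, by classical arguments [12,13]. We show that for MDM and SMO they cannot:

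1. For a point and a disc, with generic data in a suitable range, MDM needs $\Theta(\log^2(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$ (Theorem 1).
2. Suppose the classes are smooth, strictly convex and reflections of each other through a point. Unless an iterate is exactly parallel to $W^*$, the dual error of SMO is at least $1/(t\log^{2+\delta}t)$ infinitely often, for every $\delta>0$. For generic ellipsoids and first pairs the exception never occurs (Theorem 2).
3. On two ellipsoids in Hilbert space, for an open set of first pairs, SMO satisfies $0<\limsup\sqrt t\,\|W^t-W^*\|<\infty$ (Theorem 3).

The SMO results assume the start $\alpha=0$ and the symmetric tie rule of section 2.

An ill conditioned finite sample can slow these algorithms down for any prescribed number of iterations, but our bounds concern one infinite run on one fixed problem. The closest positive results we know are those of [14] for away-step matching pursuit, a relative of SMO, over possibly infinite sets of atoms. They give an $O(1/t)$ rate, and a linear one if a certain width is positive. The recent $\Omega(1/t^2)$ bounds over strongly convex sets [15,16] use a gradient that vanishes at the optimum, which for NPP means touching hulls. Garber [17] shows that single Frank–Wolfe and away steps can fail to make linear progress on the spectrahedron.

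Section 2 describes the algorithms on infinite classes, section 3 contains the proofs, and section 4 discusses what remains open.

## 2 Algorithms for NPP and SVM over Convex Classes

We write $W^*$ for the optimum of the problem at hand and $E^t$ for the excess of its objective over the minimum at iteration $t$. A pattern is *active* if its coefficient is positive.

In each class, GSK finds the pattern $X_L$ that minimizes $yW\cdot X$ and computes $\Delta_\pm=yW\cdot(W_\pm-X_L)$. In the class with the larger value $\Delta$, it moves $W_\pm$ towards $X_L$ by the fraction $\min\{1,\Delta/\|W_\pm-X_L\|^2\}$. This gives [6]

$$E^t-E^{t+1}\ge\min\{\Delta/2,\ \Delta^2/(2\|W_\pm-X_L\|^2)\}.\tag{1}$$

MDM also finds the active pattern $X_U$ that maximizes $yW\cdot X$. In the class where $\overline\Delta=yW\cdot(X_U-X_L)$ is larger, it moves the weight $\min\{\alpha_U,\overline\Delta/\|X_U-X_L\|^2\}$ from $X_U$ to $X_L$.

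In SMO, $X_U$ maximizes $W\cdot X-y$ over the negative class and the active positive patterns, and $X_L$ minimizes it over the positive class and the active negative patterns. Let $\tilde\Delta$ be the difference of the two values. SMO adds $y_L\lambda$ to $\alpha_L$ and $-y_U\lambda$ to $\alpha_U$, where $\lambda=\tilde\Delta/\|X_U-X_L\|^2$ is reduced if necessary to keep both nonnegative. The step is *clipped* if a coefficient becomes zero. In all cases

$$E^t-E^{t+1}\ge\lambda^t\tilde\Delta^t/2\ge\|W^{t+1}-W^t\|^2/2 .\tag{2}$$

We shall run SMO on *mirror classes*, each of which is the reflection of the other through a point. Two translates of an ellipsoid are an example. Since SMO is invariant under translations, we take $K_+=K$ and $K_-=-K$, where $K$ is closed, bounded and strictly convex and $0\notin K$. We represent each pattern by $Z=yX\in K$, and write $\mu(Z)$ and $\nu(Z)$ for the coefficients of the positive pattern $Z$ and the negative pattern $-Z$. Thus $W=\sum(\mu+\nu)(Z)\,Z$. Let $S=\sum(\mu+\nu)(Z)$, let $P(W)$ minimize $W\cdot Z$ over $K$, and put

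$$v=1-W\cdot P(W),\qquad a=\max_{\mu(Z)>0}W\cdot Z-1,\qquad b=\max_{\nu(Z)>0}W\cdot Z-1,$$

with maximizers $Z_a$ and $Z_b$. Then $\tilde\Delta=\max\{a,v\}+\max\{b,v\}$, and there are three kinds of steps.

- An *insertion*, if $a,b\le v$, adds $\lambda$ to both $\mu$ and $\nu$ at $P(W)$.
- A *removal*, if $a,b>v$, subtracts $\lambda$ from $\mu(Z_a)$ and $\nu(Z_b)$.
- A *transfer*, if $a>v\ge b$, moves weight $\lambda$ of $\mu$ from $Z_a$ to $P(W)$. If $b>v\ge a$, it does the same with $\nu$ and $Z_b$.

Ties with $v$ are resolved as this list indicates. Ties among active points are resolved by any fixed ordering of $K$, the same for both classes.

SMO starts at $\alpha=0$, where all patterns of a class tie. Its first step therefore uses an arbitrary *first pair* $Z',Z''\in K$. If $\hat Z=(Z'+Z'')/2$, it gives $S^1=1/\|\hat Z\|^2$ and $W^1=S^1\hat Z$.

Unless stated otherwise, we scale $K$ so that its minimum norm point $Z^*$ has norm 1. Then $W^*=Z^*$, the height $h(Z)=Z^*\cdot Z-1$ is positive on $K\setminus\{Z^*\}$, and

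$$E=\tfrac12\|W\|^2-S+\tfrac12=\tfrac12\|W-W^*\|^2+\textstyle\sum(\mu+\nu)(Z)\,h(Z).\tag{3}$$

Since $\|W\|\ge S$ and $\tilde{\mathcal D}\le0$, we have $S\le2$. Adding $\frac12\|W-W^*\|^2$ to $E$, we obtain

$$E\le(\|W\|^2-S)+(1-W\cdot Z^*)\le\tfrac S2(a+b)+v\le\tfrac32\tilde\Delta .\tag{4}$$

## 3 Convergence Rates

### 3.1 Rates of GSK and MDM

A convex class is *$R$-strongly convex* if, for every $W\neq0$ and every $X$ in the class,

$$yW\cdot(X-X_L)\ge\|W\|\,\|X-X_L\|^2/(2R).\tag{5}$$

A single point satisfies (5). So does an ellipsoid $\{c+Au:\|u\|\le1\}$ whose symmetric operator $A$ has spectrum in $[r_1,r_2]$, with $R=r_2^2/r_1$. Indeed, for $X=c+Au$ and $X_L=c+Au_L$ the left side is $\|AW\|(1-u_L\cdot u)\ge\|AW\|\,\|u-u_L\|^2/2$.

For comparison with what follows, we first adapt the classical arguments of [12,13] to two classes.

**Proposition 1.** *Let both classes be $R$-strongly convex, at distance $\gamma>0$, and let $\kappa=2R/\gamma$. On these classes, or on any finite subsample containing their nearest points $X^*_\pm$, GSK satisfies*

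$$E^{t+1}\le\big(1-\min\{1/4,\ 1/(16\kappa+32\kappa^2)\}\big)E^t,\qquad\|W^t-W^*\|^2\le2E^t .$$

*If $\gamma\ge2R$, then MDM, run on the full classes from one pattern per class, coincides with GSK.*

*Proof.* We have $E=\frac12\|W-W^*\|^2+W^*\cdot(W_+-X_+^*)-W^*\cdot(W_--X_-^*)$, a sum of three nonnegative terms. By (5) at $W^*$, $\|W_+-X_+^*\|^2\le\kappa E$. Since $W\cdot(X_L-X_+^*)\le0$, (5) also gives

$$\|X_L-X^*_+\|^2\le\kappa\,(W^*-W)\cdot(X_L-X_+^*),$$

so $\|X_L-X_+^*\|^2\le2\kappa^2E$. Hence $\|W_+-X_L\|^2\le(2\kappa+4\kappa^2)E$, and likewise in the negative class. As $E\le W\cdot(W-W^*)\le2\Delta$, the rate follows from (1). If $\gamma\ge2R$, (5) shows that both algorithms always take steps of size 1. □

Now let the negative class be the origin of $\mathbb R^2$ and the positive class the unit disc with centre $c=(3-2\epsilon,0)$, so that $\gamma=2-2\epsilon$. We assume $0<\epsilon<\epsilon_0$ for a small absolute constant $\epsilon_0$. Write $u(\theta)=(\cos\theta,\sin\theta)$ and call $X(\theta)=c-u(\theta)$ the pattern at angle $\theta$.

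If $W=\|W\|u(\theta)$, then $X_L=X(\theta)$, and $X_U$ is the active pattern whose angle $\omega$ is farthest from $\theta$. Moreover, $\overline\Delta=\|W\|(1-\cos(\omega-\theta))$ and $\|X_U-X_L\|^2=2(1-\cos(\omega-\theta))$. Thus MDM moves the weight

$$\min\{\alpha_U,\ \|W\|/2\}.\tag{6}$$

Because $\|W\|$ decreases, the largest coefficient leaves a small remainder behind whenever it is moved. These remainders will accumulate and slow the algorithm down.

We first consider starting patterns $X(\psi)$ with $(\epsilon,\psi)$ in the connected open set

$$\Omega=\{0<\epsilon<\epsilon_0,\ |\psi|<\pi,\ \|X(\psi)\|<2\}.$$

Since $\|X(\psi)\|^2=\gamma^2+2(1+\gamma)(1-\cos\psi)$, we have $\psi^2=O(\epsilon)$ on $\Omega$.

It is convenient to keep the weight in *parcels* that are never merged. Initially there is one *heavy* parcel, of weight 1, at angle $\psi_0=\psi$. A heavy step moves weight $\|W\|/2$ from it to the current angle $\theta$. The moved part is the new heavy parcel, and the remainder is a new *light* parcel. A light step moves a whole light parcel to $\theta$. Along any sequence of such steps $\|W\|$ does not increase, the heavy parcel weighs at least $\|W\|/2\ge1-\epsilon$, and the light ones weigh at most $\epsilon$ in total.

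A run is *greedy* if it always picks a parcel farthest from $\theta$. By (6), MDM performs a greedy run as long as the parcels have positive weights and distinct angles.

Let $0=t_0<t_1<\cdots$ be the heavy steps, let $t_{-1}=-1$, and put $\psi_{k+1}=\theta^{t_k}$. *Round $k$* consists of the steps $t_{k-1}<t\le t_k$. During it the heavy parcel is at $\psi_k$, and there are $k$ light parcels, numbered $0,\dots,k-1$ in order of creation.

**Proposition 2.** *In a greedy run with $(\epsilon,\psi)\in\Omega$ and $\psi\neq0$, all parcels have positive weight and $-\log\|W^t-W^*\|=\Theta(\sqrt t)$. Throughout round $k$, all parcel angles are at most $5|\psi_k|$ in absolute value and*

$$\theta^t=-(1/2+O(\epsilon))\,\psi_k .\tag{7}$$

*No parcel is moved twice in a round.*

*Proof.* If the parcels have weights $\alpha_i$ and angles $\omega_i$, then $\|W\|\sin\theta=-\sum\alpha_i\sin\omega_i$. Hence the bound on the angles implies (7), and so light steps preserve that bound. At time $t_k$ the heavy parcel is farthest from $\theta$, so all angles are at most

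$$|\theta|+|\psi_k-\theta|=(2+O(\epsilon))|\psi_k|\le5|\psi_{k+1}| .$$

This proves the bound and (7) by induction. In particular, heavy steps strictly decrease $\|W\|$, so all remainders are positive.

A light parcel moved in round $k$ stays within $O(\epsilon)|\psi_k|$ of $\theta$ for the rest of the round, and is not picked again. Thus $t_k-t_{k-1}\le k+1$.

On the other hand, at the end of round $k$ all angles are at least $0.4|\psi_k|$ in absolute value, by (7). At the beginning of round $k+4$ they are at most $5|\psi_{k+4}|<0.4|\psi_k|$. Every light parcel has therefore moved in between, and $t_{k+3}-t_k\ge k$. It follows that $t_k=\Theta(k^2)$.

Finally, in round $k$ we have $\|W^t\|\,|\sin\theta^t|\le\|W^t-W^*\|\le5|\psi_k|$, so $\|W^t-W^*\|=e^{-\Theta(k)}$. □

It remains to exclude collisions between parcels.

**Proposition 3.** *For almost every $(\epsilon,\psi)\in\Omega$, no greedy run places two parcels at the same angle.*

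*Proof.* Let $\psi\ne0$. By (7), parcels placed before round $k$ have angles at least $(1-O(\epsilon))|\psi_k|$ in absolute value. A collision therefore requires $\theta^s=\theta^t$ for two times $s<t$ of the same round $k$. The steps $s,\dots,t-1$ then move distinct light parcels, each for the first time in that round.

Fix the sequence of parcels picked before time $t$ and apply it, greedy or not, at every point of $\Omega$. Then $\theta^t-\theta^s$ is a real analytic function on $\Omega$. There are countably many such sequences, so it suffices to show that this function is not identically zero.

Let $\psi\to0$ along the curve $\epsilon=3\psi^2/2$, which lies in $\Omega$ for small $\psi\neq0$. The light parcels weigh $O(\psi^2)$, so in round $l$ we have $W=X(\psi_l)+O(\psi^3)$. Hence

$$\theta\sim(-1/2)^{l+1}\psi,\qquad\|W\|=\gamma+\tfrac34\,4^{-l}\psi^2+o(\psi^2).$$

Parcel 0 weighs $m_0=1-\|W^0\|/2$, and parcel $j\ge1$ weighs $m_j=(\|W^{t_{j-1}}\|-\|W^{t_j}\|)/2$. In both cases $m_j\sim\frac98\,4^{-j}\psi^2$.

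Moving parcel $j$ from angle $\omega$ changes $W,\theta$ into $W',\theta'$, where

$$\|W'\|\sin(\theta'-\theta)=m_j\sin(\omega-\theta).$$

Here $\omega\sim(-1/2)^l\psi$ for some $l\le k$. Thus $\omega-\theta\sim n_j(-1/2)^{k+1}\psi$, where $n_j=(-2)^{k+1-l}-1$ is odd. Summing over the moved parcels,

$$\theta^t-\theta^s=\tfrac9{16}(-1/2)^{k+1}\psi^3\Big(\textstyle\sum_jn_j4^{-j}+o(1)\Big).$$

If $J$ is the largest index in the sum, then $4^J\sum_jn_j4^{-j}$ is odd, and so it is not zero. □

**Theorem 1.** *Let the classes be a point and a unit disc at distance $2-2\epsilon$. For almost every $\epsilon\in(0,\epsilon_0)$ and almost every starting pattern on the circle, and however ties are broken, MDM satisfies $\|W^t-W^*\|=\exp(-\Theta(\sqrt t))$.*

*Proof.* While $\|W\|\ge2$, (6) shows that MDM keeps a single pattern and coincides with GSK. By Proposition 1 it reaches $\Omega$ in finitely many steps. For fixed $\epsilon$, each of these steps changes the angle by a nonconstant analytic map, under which preimages of null sets are null. The result follows from Propositions 2 and 3 and Fubini's theorem. □

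### 3.2 A Lower Bound for SMO

We first check that the convergence theorem of [6] survives on mirror classes.

**Proposition 4.** *Either SMO stops at $W^*$, or $E^t\to0$, $W^t\to W^*$ and $S^t\to1$.*

*Proof.* SMO stops only if $\tilde\Delta=0$, and then $E=0$ by (4). Suppose that the run is infinite and $\inf E^t>0$. Then $\inf\tilde\Delta^t>0$ by (4), and $\lambda^t\to0$ by (2). Since $K$ is bounded, all steps are eventually clipped, so insertions cease.

A clipped removal reduces the number of active patterns, and a clipped transfer does not increase it. Eventually, then, only clipped transfers occur. These move whole coefficients and never lower the smallest positive one, which contradicts $\lambda^t\to0$. Hence $E^t\to0$, and (3) gives the other limits. □

The key observation is that SMO never makes the two classes less alike.

**Proposition 5.** *The quantity $\Phi^t=\sum_Z|\mu^t(Z)-\nu^t(Z)|$ is nonincreasing for $t\ge1$. Moreover, $\min\{\mu(Z),\nu(Z)\}$ can decrease only in a removal.*

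*Proof.* An insertion does not change $\mu-\nu$.

In a transfer of $\mu$ we have $a>b$, so $\nu(Z_a)=0$. The minimum at $Z_a$ is thus already zero. The term of $\Phi$ at $Z_a$ falls by $\lambda$, and the term at $P(W)$ rises by at most $\lambda$. Transfers of $\nu$ are symmetric.

A removal with $Z_a=Z_b$ does not change $\mu-\nu$. If $Z_a\ne Z_b$, the two points cannot both be active in both classes, because the classes rank points in the same way. So $\nu(Z_a)=0$ or $\mu(Z_b)=0$. Again one term falls by $\lambda$ and the other rises by at most $\lambda$. □

Thus weight shared by the two classes can leave a point only through removals, whose size is $O(\tilde\Delta)$. As in the analysis of Gilbert's method in [7,8], this forces a series of step sizes to diverge.

**Proposition 6.** *Assume that $K$ has a unique supporting hyperplane at $Z^*$ and that no $W^t$, $t\ge1$, is parallel to $W^*$. Then the sum of $\lambda^t$ over all removals is infinite.*

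*Proof.* The run is infinite, and $\hat Z\ne Z^*$, so $\Phi^1\le S^1<1$. By Propositions 4 and 5, for all large $T$,

$$\textstyle\sum_Z\min\{\mu^T(Z),\nu^T(Z)\}=(S^T-\Phi^T)/2\ge(1-S^1)/4 .$$

If the series converged, we could choose $T$ so that its tail is less than $(1-S^1)/8$. A removal lowers the minima by at most $2\lambda$ in total, and other steps lower none of them. Hence at some point $Z$ the minimum would stay bounded away from zero. By (3) and $E^t\to0$, this point must be $Z^*$.

But $P(W)=Z^*$ only if $W$ is parallel to $Z^*$, so $Z^*$ receives no weight after the first step. As the first pair is not $(Z^*,Z^*)$, the minimum at $Z^*$ is always zero, a contradiction. □

Some assumption on the iterates is needed, since the first pair may be optimal. For generic ellipsoids it holds for an algebraic reason: the iterates can be constructed with ruler and compass, and the optimum cannot. In the next statement $K$ is not rescaled.

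**Proposition 7.** *Let $K=\{c+Au:\|u\|\le1\}\subset\mathbb R^d$, with $d\ge2$, $A=\mathrm{diag}(A_1,\dots,A_d)$ positive definite and $0\notin K$. For almost every $(c,A)$ and almost every first pair in $K\times K$, or in $\partial K\times\partial K$, no $W^t$ with $t\ge1$ is parallel to $W^*$.*

*Proof.* Write the first pair as $c+Au'$, $c+Au''$, using stereographic coordinates for $u',u''$ in the boundary case. Put $q_i=A_i^2$ and $r_i=A_i^2c_i^2$. For almost every choice, the $q_i$, the $r_i$ and the coordinates of $u',u''$ are algebraically independent over $\mathbb Q$. Let $F$ be the field they generate, and call a number *constructible* if it lies in a finite tower of quadratic extensions of $F$.

The data are constructible and $P(W)=c-A^2W/\|AW\|$, so all SMO iterates are constructible. If some $W^t$ were parallel to $W^*$, then $Z^*=P(W^t)$ and $\zeta=\|AZ^*\|$ would be constructible too. From $Z^*=P(Z^*)$ we get $Z^*_i=c_i\zeta/(\zeta+q_i)$, so $\zeta$ is a root of

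$$f(x)=\prod_j(x+q_j)^2-\sum_ir_i\prod_{j\ne i}(x+q_j)^2 .$$

This polynomial has degree one in $r_1$, and no factor $x+q_j$ of the coefficient of $r_1$ divides it. By Gauss's lemma it is irreducible over $F$. Having a constructible root, it would have a Galois group whose order is a power of 2.

We now specialize the independent parameters to rational values. For a monic polynomial, the Galois group of such a specialization is a quotient of a subgroup of the original group [18, Ch. VII, §2]. Take $q_2=1$, $r_1=2$, $r_2=-4$ and all other parameters zero. Then

$$f(x)=x^{2d-4}(x-1)(x^3+3x^2+6x+2).$$

The cubic has no rational root, so 3 divides the order of the group, a contradiction. □

**Theorem 2.** *Let $K\subset\mathbb R^d$ be compact and strictly convex, with $0\notin K$ and a unique supporting hyperplane at $Z^*$. Run SMO on the classes $\pm K$ as in section 2, with any first pair. Unless some $W^t$, $t\ge1$, is parallel to $W^*$,*

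$$\textstyle\sum_t\|W^{t+1}-W^t\|=\infty,$$

*and for every $\delta>0$ each of the inequalities*

$$\|W^t-W^*\|\ge\frac1{t\log^{1+\delta}t},\qquad E^t\ge\frac1{t\log^{2+\delta}t}$$

*holds for infinitely many $t$. For $d\ge2$, these conclusions hold for almost every pair of disjoint translates of an ellipsoid and almost every first pair.*

*Proof.* A removal moves $W$ by $\lambda\|Z_a+Z_b\|\ge2\lambda$, so the path is infinite by Proposition 6. Hence $\sum\|W^t-W^*\|=\infty$, which gives the first inequality. By (2) and the Cauchy–Schwarz inequality, the steps $2^k\le t<2^{k+1}$ have total length at most $(2^{k+1}E^{2^k})^{1/2}$. If the second inequality failed for all large $t$, these bounds would be summable. The last claim is Proposition 7, after a translation and a rotation. □

### 3.3 The Exact Exponent for SMO

The bound $\|W^t-W^*\|^2\le2E^t$ of [6] turns a dual error of order $1/t$ into a distance of order at most $t^{-1/2}$. We now show that this order is attained.

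Write the vectors of $\mathbb R\times L^2[1,2]$ as $W=(W_0,W_\perp)$, and let $AW=(W_0,\sqrt x\,W_\perp(x))$. For $0<\rho\le1/100$, let

$$K=\{(1+\rho,0)+\rho Au:\|u\|\le1\}.$$

Then $Z^*=(1,0)$, and on $K$ we have $0\le h(Z)\le2\rho$, $\|Z_\perp\|^2\le2\rho^2$ and $\|Z\|^2\le1.041$. Moreover,

$$h(P(W))=\rho\big(1-W_0/\|AW\|\big),\qquad P(W)_\perp=-\rho\,xW_\perp/\|AW\| .\tag{8}$$

We assume that the first pair avoids a small cap around $Z^*$ and does not give the optimal direction:

$$h(Z')>20\rho^2,\qquad h(Z'')>20\rho^2,\qquad\phi:=\hat Z_\perp\ne0 .\tag{9}$$

**Proposition 8.** *Under (9), SMO makes no transfers, and each removal acts either on the first pair or on the same point in both classes. For $t\ge1$, $S^t$ and $\|AW^t\|$ lie in $[1/2,2]$, and $v^t\ge0$.*

*Proof.* We have $S^2/2-S\le\tilde{\mathcal D}(\alpha^1)=-1/(2\|\hat Z\|^2)\le-0.48$, so $0.8\le S\le1.2$. As $W/S\in K$, the bounds on $\|AW\|$ follow.

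For $Z\in K$, the number $W\cdot Z/S$ differs by at most $2\rho^2$ from $(W_0/S)(1+h(Z))$, with no difference at $Z^*$. Here $1\le W_0/S\le1.02$. Comparing $P(W^s)$ with $Z^*$ gives $h(P(W^s))\le2\rho^2$ for all $s\ge1$. Therefore $g(Z)=W\cdot(Z-P(W))/S$ satisfies, at every time,

$$g(P(W^s))\le7\rho^2,\qquad g(Z'),\,g(Z'')\ge18\rho^2 .$$

Suppose inductively that $\mu$ and $\nu$ give the same positive weight to $Z'$ and $Z''$, respectively, and otherwise consist of equal weights at points $P(W^s)$. Then $Z_a=Z'$, $Z_b=Z''$, and both $a+v$ and $b+v$ are at least $18\rho^2S$. There are two cases.

- If the previous step was the first one or an unclipped removal, then $a+b=0$. So $v-a=v+b>0$ and $v-b=v+a>0$, and an insertion follows.
- If it was an insertion at $P$, then $W\cdot P=1$. So $v=Sg(P)\le7\rho^2S<\min\{a,b\}$, and a removal from the first pair follows.

This continues until a removal is clipped. From then on $\mu=\nu$ by Proposition 5, so $a=b$ and $Z_a=Z_b$.

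Finally, after an unclipped step the midpoint $Z$ of the two points used satisfies $W\cdot Z=1$, so $v\ge0$. A clipped removal increases $v$, because any two points of $K$ have a positive inner product. □

Let $\tau^t$ be the total weight added before time $t$, that is, the sum of $2\lambda$ over the first step and the insertions. We show that $W_\perp$ decays at most exponentially in $\tau^t$. The use of polynomials in an operator is familiar from lower bounds for linear equations [19], and the interpolation step is a crude form of Remez's inequality.

**Proposition 9.** *Under (9), there is a constant $C$ such that $\|W^t_\perp\|\ge e^{-C\tau^t}$ for all $t\ge1$.*

*Proof.* By Proposition 8,

$$W^t=\beta_0^t\hat Z+\sum_{1\le s<t}\beta_s^tP(W^s),\qquad0\le\beta^t_s\le\tau^{s+1}-\tau^s,\qquad\sum_s\beta_s^t=S^t .$$

By (8), $W^t_\perp=Q_t\phi$ for the polynomials defined by

$$Q_t(x)=\beta_0^t-\rho x\sum_{1\le s<t}\beta_s^t\,Q_s(x)/\|AW^s\| .$$

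Put $x_0=4/\rho$. If $Q_s(-x_0)\ge1/2$ for $s<t$, then each $\beta^t_s$ is multiplied by at least 1 in $Q_t(-x_0)$, so $Q_t(-x_0)\ge S^t\ge1/2$. Since $\beta_0^t\le1$, induction also gives $|Q_t(z)|\le\prod_{1\le s<t}\big(1+2\rho|z|(\tau^{s+1}-\tau^s)\big)$. Thus

$$Q_t(-x_0)\ge1/2,\qquad|Q_t(z)|\le e^{\tau^t|z|}\quad(z\in\mathbb C).\tag{10}$$

Choose $\eta,\ell>0$ such that $|\phi|\ge\eta$ on a set of measure $2\ell$. By Chebyshev's inequality, $|Q_t|\le\sigma:=\|W^t_\perp\|/(\eta\sqrt\ell)$ on a subset of $[1,2]$ of measure at least $\ell$. For any $n\ge1$, that subset contains $n+1$ points at mutual distances at least $\ell/(3n)$. Let $p$ be the polynomial of degree at most $n$ that interpolates $Q_t$ at them, and let $B=x_0+2$. Lagrange's formula gives

$$|p(-x_0)|\le\sigma\sum_{j=0}^n\frac{(3nB/\ell)^n}{j!\,(n-j)!}\le\sigma\,(6eB/\ell)^n .$$

The interpolation error at $-x_0$ is at most $B^{n+1}\max_{[-x_0,2]}|Q_t^{(n+1)}|/(n+1)!$. By (10) and Cauchy's estimate on circles of radius $2B$, this is at most $2^{-n-1}e^{3B\tau^t}$. For $n=\lceil5B\tau^t\rceil+1$ the error is at most $1/4$, and so $\sigma\ge\frac14(6eB/\ell)^{-n}$. Since $\tau^t\ge1/2$, the claim follows. □

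**Theorem 3.** *Run SMO as in section 2 on the ellipsoids $\pm K$ of this subsection, with a first pair satisfying (9). Then*

$$\|W^t-W^*\|^2\le2E^t\le80/t\quad(t\ge1),\qquad\limsup_{t\to\infty}\,t\,\|W^t-W^*\|^2>0 .$$

*On the same classes, GSK and MDM, started from one pattern per class, satisfy $\|W^t-W^*\|^2=O((3/4)^t)$.*

*Proof.* The last claim is Proposition 1 with $R=2\rho$ and $\gamma=2$.

For the upper bound we count clipped steps as in [10,14]. Each clipped removal deletes a pair created by the first step or by an insertion, so at least half of the first $t$ steps are unclipped. By (2) and (4), an unclipped step after the first lowers $E$ by at least $E^2/20$, and so raises $1/E$ by at least $1/20$. As $E^0=1/2$, we get $E^t\le40/t$, and (3) bounds the distance.

For the lower bound, fix an integer $M>e^{10C}$ and suppose that $\|W^t_\perp\|^2\le1/(Mt)$ for all $t\ge T_0$. Let $T\ge T_0$ and $\xi=1/(MT)$. For $s\ge T$, (8) gives

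$$\|P(W^s)_\perp\|\le4\rho\sqrt\xi,\qquad0\le h(P(W^s))\le\rho\big(1-(W_0^s)^2/\|AW^s\|^2\big)\le8\rho\xi .$$

Call the points $P(W^s)$, $s\ge T$, *recent*. Since $v\ge0$, a removal from a recent point at a time $t\ge T$ takes away the weight

$$2\lambda^t\le a\le a+v=W^t\cdot\big(P(W^s)-P(W^t)\big)\le16\rho\xi+8\rho\xi\le\xi .$$

During the steps $T\le t<MT$, recent points therefore lose weight at most 1 in total. The other points receive nothing, so they lose at most $S^T\le2$. As $S^{MT}\le2$, we conclude that $\tau^{MT}\le\tau^T+5$.

Iterating this bound and applying Proposition 9 at $t=M^kT_0$, we obtain

$$e^{-C(\tau^{T_0}+5k)}\le\|W_\perp^t\|\le M^{-k/2},$$

which is false for large $k$. Hence $\|W^t-W^*\|^2\ge\|W_\perp^t\|^2>1/(Mt)$ infinitely often. □

The lower bound was proved for $W^t_\perp$, so it concerns the direction of the separating hyperplane. Rescaling $W^t$ does not remove it.

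## 4 Conclusions and Further Work

On the strongly convex classes studied here, the convergence theorem of [6] improves to a linear rate for GSK, while MDM can converge at a stretched exponential rate and SMO at a polynomial one. In Theorem 3, the bound of [6] on the distance by the dual error is sharp up to a constant along a subsequence.

The results also bear on finite samples. The patterns used in the first $T$ iterations of any of our runs, together with the two nearest points, form a sample of size $O(T)$ that has the same optimum and admits the same $T$ iterations. GSK converges on all these samples at one linear rate, by Proposition 1. The algorithm that produced the run has no linear bound that is uniform over them.

Several questions remain open. Our SMO bounds hold infinitely often rather than at every iteration, and they rely on mirror symmetry and on first order working set selection. We have not shown that the exponent $1/2$ is attained in finite dimension. For two equal balls Theorem 2 applies, but we have not proved that its exception is rare, because the optimum is then constructible. Finally, Theorem 1 covers only distances slightly below the diameter of the disc, and the rate of MDM at smaller distances is still to be determined.
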